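# A Short Proof and the Exact Scope of the Factorization Theorem for Cumulative Distribution Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The factorization theorem of Huang and Frey (2011) asserts that a cumulative distribution function (CDF) with the conditional inequality independences of a bipartite graph is a product of CDFs, one for each function node. We obtain the product form by a one-paragraph induction that needs no logarithms, Möbius inversion or positivity. We then use a single lemma on functions of one variable to turn the factors into CDFs. The theorem as printed is false on some graphs, so it cannot be proved without qualification. We prove it on every graph on which it is true, and give a counterexample on every other graph. In particular, the factors can always be taken to be CDFs, with mass at $-\infty$ allowed, exactly when the graph is a forest after its redundant function nodes are removed.

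**Keywords:** graphical models, cumulative distribution network, factorization, Hammersley-Clifford theorem

## 1. Introduction

A graph can describe a probability model through a list of independence statements or through a product formula, and a basic question is whether the two descriptions agree. In a *cumulative distribution network* (CDN), the product formula concerns the joint CDF, and the independence statements are conditioned on events $\{\mathbf X_W\le \mathbf x_W\}$. The central structural result on CDNs is Theorem 9 of Huang and Frey (2011), which passes from these independences to a product of functions having the properties of a CDF.

The published argument applies Möbius inversion to the logarithms of the marginal CDFs, as in the standard proof of the Hammersley-Clifford theorem (Grimmett, 1973; Lauritzen, 1996). It has three gaps. First, a CDF may vanish. Second, variables that share function nodes pairwise need not all share one function node. Third, the Möbius factors need not be monotone: for two copies of the same standard Gaussian variable, with CDF $\Phi$, the pair factor is $1/\Phi(\max(x_1,x_2))$. Other proofs of the Hammersley-Clifford theorem, such as the recent change-of-measure proof of Borkar (online first), concern densities, whose factors need not be monotone. We know of no earlier valid proof that the factors of a CDN can be chosen to be CDFs.

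The first gap is harmless, but the other two make the printed statement false. We will therefore fall short of that statement, by exactly as much as the counterexamples require. In Section 2 we will state the corrected theorem and prove that the factorizations exist. In Section 3 we will show that its conditions on the graph cannot be weakened. No result of Huang and Frey is used.

### 1.1 Notation

Let $\mathcal G=(V,S,E)$ be a finite bipartite graph with variable nodes $V$, function nodes $S$ and no isolated nodes. Write $\mathcal N(\cdot)$ for the set of neighbors of a node. We call $\mathcal N(s)$ the *scope* of $s\in S$ and put $\mathbf x_s=\mathbf x_{\mathcal N(s)}$. Two variables are *adjacent* if some scope contains both, and a *clique* is a set of pairwise adjacent variables. The *reduced graph* $\mathcal G^\circ$ keeps one function node for each inclusion-maximal scope and discards the others. It has the same adjacent pairs as $\mathcal G$.

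We use the convention
$$1/0=0,\qquad u/v=u\cdot(1/v).$$
Thus $1/(uv)=(1/u)(1/v)$ for all $u,v\ge0$.

### 1.2 Cumulative Distribution Functions

Let $\overline{\mathbb R}=(-\infty,\infty]$. We call a function $F$ on $\overline{\mathbb R}^V$ *monotone* if it is non-negative, non-decreasing in each argument, and equal to $1$ at $\boldsymbol\infty=(\infty,\dots,\infty)$. Its *marginal* $F_U$ is obtained by setting the arguments outside $U$ to $\infty$.

A *box* is a product of intervals of the form $(l,r]$ or $[-\infty,r]$. Its *mass* under $F$ is computed one coordinate at a time, by taking the difference between the values at $r$ and $l$ in the first case and the value at $r$ in the second. A monotone function is *totally monotone* if all boxes have non-negative mass.

Every CDF, extended to $\overline{\mathbb R}^V$ by limits, is totally monotone. Conversely, suppose that a right-continuous function on $\mathbb R^V$ tends to $1$ at $\boldsymbol\infty$ and gives non-negative mass to all boxes with finite $l,r$. Then it is the CDF of a random vector in $[-\infty,\infty)^V$. This is the usual correspondence between CDFs and measures (Billingsley, 1995, Theorem 12.5), transported from $[0,\infty)^V$ by the logarithm.

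Huang and Frey list four properties of a CDF: limit $1$ at $\boldsymbol\infty$, limit $0$ as any argument tends to $-\infty$, monotonicity and right-continuity. These do not imply that boxes have non-negative mass, so their theorem has a weaker and a stronger reading. We treat both. Their proof also admits the constant $1$ as a factor, which waives the limit at $-\infty$ for individual factors. We waive it too, and Example 4 shows that this is unavoidable.

The next lemma allows us to ignore continuity from now on.

**Lemma 1** *Suppose that a CDF $F$ is a product of monotone functions $\phi_s(\mathbf x_s)$. Then on $\mathbb R^V$ it is a product of non-decreasing, right-continuous functions $\phi_s^+(\mathbf x_s)\in[0,1]$ that tend to $1$ at $\boldsymbol\infty$. If $\phi_s$ is totally monotone, then $\phi_s^+$ is the CDF of a random vector in $[-\infty,\infty)^{\mathcal N(s)}$.*

**Proof** Put $\phi_s^+(\mathbf x_s)=\lim_{\varepsilon\downarrow0}\phi_s(\mathbf x_s+\varepsilon\mathbf 1)$. These functions are non-decreasing and right-continuous, and their product is $F$ because $F$ is right-continuous. The bounds $F_{\mathcal N(s)}\le\phi_s\le\phi_s^+\le1$ give the limit at $\boldsymbol\infty$. Non-negativity of masses passes to the limit. ■

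## 2. The Factorization Property of Cumulative Distribution Networks

We begin by writing the hypothesis of the theorem as an identity.

**Definition 2** *A monotone function $F$ is* Markov *for $\mathcal G$ if*
$$F_{A\cup B\cup W}=\frac{F_{A\cup W}\,F_{B\cup W}}{F_W}\tag{1}$$
*whenever $A,B,W\subseteq V$ are disjoint and no scope meets both $A$ and $B$.*

For a CDF this is exactly the hypothesis of Huang and Frey. The condition on $A,B$ says that $V\setminus(A\cup B)$ separates them. Where $F_W>0$, Equation (1) says that $\mathbf X_A$ and $\mathbf X_B$ are independent given $\{\mathbf X_W\le\mathbf x_W\}$. Where $F_W=0$, both sides vanish.

Any CDF of the form $\prod_s\phi_s(\mathbf x_s)$ is Markov. To see this, let $\mathbf z$ denote the arguments outside $A\cup B$. Since no factor involves both $A$ and $B$,
$$F(\mathbf x_A,\mathbf x_B,\mathbf z)F(\mathbf y_A,\mathbf y_B,\mathbf z)=F(\mathbf x_A,\mathbf y_B,\mathbf z)F(\mathbf y_A,\mathbf x_B,\mathbf z).$$
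Sending $\mathbf y_A$, $\mathbf y_B$ and the coordinates of $\mathbf z$ outside $W$ to $\infty$ gives (1). Our subject is the converse.

**Theorem 3 (Factorization property)** *Fix $\mathcal G$, and consider the assertion that every CDF which is Markov for $\mathcal G$ equals $\prod_{s\in S}\phi_s(\mathbf x_s)$ for factors of a given type.*

- *(a) For non-negative factors, it holds if and only if every clique lies in a scope.*
- *(b) For non-decreasing, right-continuous factors with values in $[0,1]$ and limit $1$ at $\boldsymbol\infty$, it holds if and only if $\mathcal G^\circ$ has no cycle of length $4$ or $6$.*
- *(c) For factors that are CDFs of random vectors in $[-\infty,\infty)^{\mathcal N(s)}$, it holds if and only if $\mathcal G^\circ$ has no cycle.*

The CDF need not be positive, continuous or discrete. If all variables are bounded below by a constant $c$, as for finite ordinal alphabets, we may multiply each factor by the indicator of $\{\mathbf x_s\ge c\mathbf 1\}$. The factors then have limit $0$ at $-\infty$ as well.

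In this section we prove the "if" statements. We may assume $\mathcal G=\mathcal G^\circ$, since discarded nodes can be given the factor $1$.

### 2.1 The Product Form

**Proof of Theorem 3(a), sufficiency** Say that a function *splits* if it is a product of non-negative functions $\phi_s(\mathbf x_s)$ with $\phi_s(\boldsymbol\infty)=1$. Products and quotients of functions that split also split. We show by induction on $|U|$ that every marginal $F_U$ splits. If $U$ is a clique, it lies in a scope, so $F_U$ is a single factor. Otherwise $U$ contains non-adjacent variables $\alpha,\beta$, and (1) gives
$$F_U=\frac{F_{U\setminus\alpha}\,F_{U\setminus\beta}}{F_{U\setminus\{\alpha,\beta\}}},$$
where all three terms on the right split by induction. Now take $U=V$. ■

This paragraph replaces the whole Möbius argument. It remains to make the factors monotone, which that argument does not do.

### 2.2 Common Divisors of Non-decreasing Functions

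We will repair the factors by moving functions of one variable between them. The following lemma finds the most that can be divided out of a family of functions while leaving all of them non-decreasing. For finitely many smooth positive functions $p$, the answer is given by $(\log a)'=\min_p(\log p)'$.

**Lemma 4 (Common divisor)** *Let $\mathcal P$ be a non-empty family of non-decreasing functions $\overline{\mathbb R}\to[0,\infty)$. There is a function $a:\overline{\mathbb R}\to[0,1]$ with $a(\infty)=1$ such that:*

- *(i) for each $p\in\mathcal P$, we have $a>0$ wherever $p>0$, and $p/a$ is non-decreasing;*
- *(ii) if $q\ge0$ and $qp$ is non-decreasing for all $p\in\mathcal P$, then $qa$ is non-decreasing.*

**Proof** Define
$$a(y)=\sup\prod_{i=1}^n\frac{p_i(t_{i-1})}{p_i(t_i)},\tag{2}$$
where the supremum is over all $n\ge0$, all chains $y=t_0<\dots<t_n=\infty$ and all $p_1,\dots,p_n\in\mathcal P$. Every ratio lies in $[0,1]$, and the empty product gives $a(\infty)=1$.

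For $y<z$, adding an initial step to a chain starting at $z$ gives $a(y)\ge a(z)\,p(y)/p(z)$. The case $z=\infty$ proves the first claim of (i), and the general case then proves the second.

For (ii), fix $y<z$ and a non-zero product in (2). Inserting $z$ into the chain, with the same $p_i$ on both sides of it, does not change the product. We may thus assume $z=t_k$. Apply the inequalities
$$q(t_{i-1})\,\frac{p_i(t_{i-1})}{p_i(t_i)}\le q(t_i),\qquad i=1,\dots,k,$$
in turn. The remaining ratios multiply to at most $a(z)$, so $q(y)$ times the product is at most $q(z)a(z)$. Taking the supremum gives $q(y)a(y)\le q(z)a(z)$. ■

### 2.3 Factors with the Properties of a CDF

**Proof of Theorem 3(b), sufficiency** As there is no $4$-cycle, two scopes share at most one variable. As there is no $6$-cycle, any three pairwise adjacent variables lie in one scope. Hence a clique containing distinct variables $\alpha,\beta$ lies in the unique scope containing both, and Section 2.1 gives $F=\prod_s\phi_s$ with $\phi_s(\boldsymbol\infty)=1$.

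Let $\phi_{t,\alpha}$ be $\phi_t$ with all arguments but $x_\alpha$ set to $\infty$. Then
$$F_\alpha=\prod_{t\in\mathcal N(\alpha)}\phi_{t,\alpha},\qquad F_{\mathcal N(s)}=\phi_s\prod_{\alpha\in\mathcal N(s)}\ \prod_{t\in\mathcal N(\alpha)\setminus s}\phi_{t,\alpha}.$$
Multiplying the second identity over $s$ gives
$$F=\prod_{s}F_{\mathcal N(s)}\prod_{\alpha}q_\alpha,\qquad q_\alpha=1/F_\alpha^{\,|\mathcal N(\alpha)|-1}.\tag{3}$$
(Both sides of the formula for $F$ vanish if some $F_\alpha$ does.)

For $\alpha\in\mathcal N(s)$, let $\mathcal P_{s\alpha}$ consist of the functions of $x_\alpha$ obtained by fixing the other arguments of $F_{\mathcal N(s)}$. Let $a_{s\alpha}(x_\alpha)$ be the common divisor of this family. By the first claim of Lemma 4(i), we can rewrite (3) as
$$F=\prod_s\Bigg[\frac{F_{\mathcal N(s)}}{\prod_{\alpha\in\mathcal N(s)}a_{s\alpha}}\Bigg]\ \prod_\alpha\Bigg[q_\alpha\prod_{s\in\mathcal N(\alpha)}a_{s\alpha}\Bigg].$$
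The brackets indexed by $s$ are monotone by Lemma 4(i).

Now fix $\alpha$. The sets $\mathcal N(s)\setminus\alpha$, for $s\in\mathcal N(\alpha)$, are disjoint. Variables in different sets are non-adjacent, since otherwise they would form a clique with $\alpha$, and its scope would share two variables with each of two distinct scopes. Repeated use of (1) with $W=\{\alpha\}$ therefore shows that $q_\alpha\prod_{s\in\mathcal N(\alpha)}F_{\mathcal N(s)}$ is a marginal of $F$. Thus $q_\alpha\prod_{s\in\mathcal N(\alpha)} p_s$ is non-decreasing for all choices of $p_s\in\mathcal P_{s\alpha}$. By Lemma 4(ii) we may replace the $p_s$ by the $a_{s\alpha}$, one at a time, so the bracket indexed by $\alpha$ is monotone too. Absorb it into a neighboring function node and apply Lemma 1. ■

Neither proof so far uses total monotonicity of $F$. Both therefore apply to any Markov function with the four properties listed by Huang and Frey. For the stronger reading, we apply Lemma 4 to the masses of boxes.

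**Proof of Theorem 3(c), sufficiency** By Lemma 1, it suffices to show that a totally monotone function $F$ which is Markov for a forest is a product of totally monotone functions $\phi_s(\mathbf x_s)$. We use induction on $|S|$. If the scopes are disjoint, (1) gives $F=\prod_sF_{\mathcal N(s)}$.

Otherwise some variable $\alpha$ has at least two neighbors. Cut the forest at $\alpha$ into two forests, each with fewer function nodes, having only the node $\alpha$ in common. Call their variable sets $A\cup\alpha$ and $B\cup\alpha$, where $\alpha\notin A\cup B$, and write $y=x_\alpha$. By (1),
$$F=F_{A\cup\alpha}\cdot\frac{F_{B\cup\alpha}}{F_\alpha}.$$
For fixed $y$, let $p_R(y)$ be the mass that the first factor gives to a box $R$ in the coordinates $A$. Let $q_Q(y)$ be the mass that the second gives to a box $Q$ in the coordinates $B$. Then $p_R(y)q_Q(y)$ is the mass of $R\times Q\times[-\infty,y]$ under $F$. All these functions are non-negative, and both $p_R$ and $p_Rq_Q$ are non-decreasing.

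Let $a$ be the common divisor of the functions $p_R$, and put
$$g=\frac{F_{A\cup\alpha}}{a(y)},\qquad h=a(y)\,\frac{F_{B\cup\alpha}}{F_\alpha}.$$
Then $F=gh$, since $F_{A\cup\alpha}$ vanishes wherever $a$ does. By Lemma 4, all the functions $p_R/a$ and $q_Qa$ are non-negative and non-decreasing. This says precisely that $g$ and $h$ are totally monotone.

Finally, $g$ and $h$ are Markov for their respective forests. Indeed, the marginals $F_{A\cup\alpha}$ and $F_{B\cup\alpha}$ are, and multiplying by a non-negative function of $y$ that equals $1$ at $\infty$ changes both sides of (1) by the same factor. The induction hypothesis applied to $g$ and $h$ finishes the proof. ■

### 2.4 Discussion

The sufficiency statement in (a) is a form of the Hammersley-Clifford theorem. The value $\infty$ acts as a *safe symbol*, a known substitute for positivity (see Chandgotia, 2014). The condition on cliques is the usual conformality of a hypergraph, and appears for densities in, for example, Goessmann et al. (2026). The four-term identity in Section 2.1 is the same one that makes the terms cancel in the Möbius proof. Our simplification is to use it directly as a recursion, so that the factors never have to be written down. We claim no priority for so elementary a recursion. Gaetan, Novaro and Roverato (2026) obtain the survival-function version of (1) for a Pareto family, and recover its parameters from clique marginals by Möbius inversion.

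Formula (2) is a multiplicative version of the classical partition formula for the infimum of a family of measures. To our knowledge its use here, and parts (b) and (c) of the theorem, are new.

## 3. Graphs on Which Factorization Fails

In the first three examples, the variables in a set $U\subseteq V$ take values in $\{0,1\}$ and all others are identically $0$. The Markov property then needs checking only within $U$. For $T\subseteq U$, let $f(T)=\mathbb P[\mathbf X_T=\mathbf 0]$. This is the value of $F$ at the point with coordinates $0$ on $T$ and $1$ elsewhere. We write $Z=\{\alpha\in U:X_\alpha=0\}$, so that $f(T)=\mathbb P[T\subseteq Z]$.

**Example 1 (No product form)** Let $U$ be a clique contained in no scope, so that $|U|\ge3$. Every law on $U$ is Markov. Take $\mathbf X_U$ uniform on the binary vectors with an even number of ones. Any factor $\phi_s$ ignores some coordinate of $U$, so a factorization would imply
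$$\prod_{|T|\text{ even}}f(T)=\prod_{|T|\text{ odd}}f(T).$$
The function $2^{-|T|}$ satisfies this identity. Our $f$ agrees with it except at $T=U$, where it is twice as large. Hence there is no factorization. In particular, the printed theorem fails for three variables joined by three pairwise function nodes. □

**Example 2 (No monotone factors)** Let $U=\{1,2,3,4\}$, with all pairs adjacent except $\{1,4\}$. Give $Z$ probabilities proportional to the following weights, and give all other sets weight zero.

| $Z$ | $1234$ | each triple | each of $12,\ 23,\ 34$ | $\emptyset$ |
|---|---|---|---|---|
| weight | $1$ | $6$ | $36$ | $1296/13$ |

The weight tables of $(X_1,X_4)$ on the events $\{X_2=X_3=0\}$, $\{X_2=0\}$, $\{X_3=0\}$ and the whole space are
$$\begin{bmatrix}1&6\\6&36\end{bmatrix},\quad\begin{bmatrix}7&42\\6&36\end{bmatrix},\quad\begin{bmatrix}7&6\\42&36\end{bmatrix},\quad\begin{bmatrix}13&42\\42&1764/13\end{bmatrix}.$$
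All have rank one, so $F$ is Markov.

No scope contains both $1$ and $4$. Non-negative, non-decreasing factors would thus give $f=gh$, where $g$ ignores $4$, $h$ ignores $1$, and both are non-negative and non-increasing in $T$. It would follow that
$$\begin{aligned}f(12)f(23)f(34)&=g(12)h(2)\cdot g(23)h(23)\cdot g(3)h(34)\\&\le g(1)h(2)\cdot g(2)h(3)\cdot g(3)h(4)=f(14)f(2)f(3).\end{aligned}$$
In unnormalized weights, the left side is $49^3=117649$ and the right side is $13\cdot91^2=107653$, a contradiction. □

**Example 3 (No factors that are CDFs)** Let $U$ consist of $n\ge4$ variables arranged in a cycle, with only consecutive ones adjacent. We call the consecutive pairs *links*, and call a set *stable* if it contains no link. We seek a law for $Z$, supported on stable sets, with
$$f(T)=p^{|T|}\quad\text{for every stable }T.\tag{4}$$
This is a triangular linear system for the probabilities $\mathbb P[Z=T]$. Its solution is continuous in $p$, and has total mass $f(\emptyset)=1$.

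For $p=1/4$, a solution is obtained by orienting the links independently and uniformly and letting $Z$ be the set of sinks. Every stable $T$ then has positive probability. For $T=\emptyset$, orient the cycle consistently. Otherwise, place one source in each gap between successive members of $T$. By continuity, (4) also defines a law for some $p>1/4$. Its CDF is Markov, since it is a product of functions of single variables and of links.

Suppose that this CDF has factors that are CDFs. A product of CDFs is the CDF of a coordinatewise maximum of independent vectors. After marginalizing to $U$ and grouping factors, we therefore have one CDF $\phi_e$ for each link $e$. Let $u_{e\alpha}$ be the probability of $\{x_\alpha\le0\}$ under $\phi_e$. The two numbers $u_{e\alpha}$ at a variable $\alpha$ multiply to $p$, so all are positive. For $e=\{\alpha,\beta\}$, the equality $f(e)=0$ now forces $\phi_e(0,0)=0$. Hence $u_{e\alpha}+u_{e\beta}\le1$, and
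$$p^n=\prod_{e=\{\alpha,\beta\}}u_{e\alpha}u_{e\beta}\le4^{-n},$$
a contradiction. □

**Proof of Theorem 3, necessity** If some clique lies in no scope, Example 1 rules out all three types of factorization. This settles (a), and we may assume that every clique lies in a scope.

If $\mathcal G^\circ$ has a $6$-cycle, its three variables lie in one maximal scope. That scope shares two variables with a different scope on the cycle, so $\mathcal G^\circ$ also has a $4$-cycle. If $\mathcal G^\circ$ has a $4$-cycle, two distinct maximal scopes share two variables. Their union lies in no scope, so it contains a non-adjacent pair. This pair and the two shared variables form the configuration of Example 2. This settles (b).

For (c), there remains the case in which a shortest cycle of $\mathcal G^\circ$ has length at least $8$. Two non-consecutive variables on it cannot be adjacent, as that would produce a shorter cycle. Example 3 then applies. ■

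Our last example justifies the treatment of limits at $-\infty$.

**Example 4 (Mass at $-\infty$ is needed)** Suppose that two unequal scopes meet. Label them so that there are $\alpha\in\mathcal N(s)\cap\mathcal N(t)$ and $\beta\in\mathcal N(s)\setminus\mathcal N(t)$. The CDF
$$F(\mathbf x)=\Phi(\min(x_\alpha,x_\beta))\prod_{\gamma\ne\alpha,\beta}\Phi(x_\gamma)$$
is Markov and positive, and is constant in $x_\alpha$ on $[x_\beta,\infty)$. In a factorization into non-negative, non-decreasing functions, every factor must therefore be positive and constant in $x_\alpha$ on that interval. Since $\phi_t$ does not involve $x_\beta$, it is constant in $x_\alpha$ on all of $\mathbb R$ and cannot tend to $0$. Requiring that limit of every factor would thus confine the theorem to graphs whose scopes are pairwise equal or disjoint. □

### 3.1 Discussion

The law in Example 3 is that of Shearer (1985). The obstruction is a version of the gap between Shearer's bound and the variable form of the Lovász local lemma. Kolipaka and Szegedy (2011) found this gap for the $4$-cycle, and He et al. (2017) established it for all longer induced cycles and showed that it is absent for trees.

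Drton and Yu (2010) study the corresponding question for Gaussian bi-directed graphs, where independent local vectors are added instead of combined by maxima. Missing cliques and chordless cycles are obstructions there as well. Example 2 shows that for CDNs a further obstruction occurs on chordal graphs.

## 4. Conclusion

The product form of a Markov CDF follows from applying one independence identity recursively, provided that every clique lies in a scope. Moving common divisors between the factors then makes them monotone if the reduced graph has no $4$-cycle or $6$-cycle, and the same device produces CDFs if it has no cycle. Each of these conditions is necessary. In particular, with mass at $-\infty$ allowed, the equivalence asserted by Huang and Frey holds for all tree-structured CDNs, which are the networks on which their derivative-sum-product algorithm operates.

### 4.1 Future Work

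When the reduced graph has cycles, products of CDFs satisfy inequalities that do not follow from the Markov property. Examples 2 and 3 each exhibit one. A complete list of such inequalities, even for binary variables, would give a test of whether a distribution can be represented by a given CDN.

## References

Patrick Billingsley. *Probability and Measure*, third edition. Wiley, New York, 1995.

Vivek S. Borkar. A simple proof of the Hammersley-Clifford theorem. *Applicationes Mathematicae*, online first.

Nishant Chandgotia. Generalisation of the Hammersley-Clifford theorem on bipartite graphs. arXiv:1406.1849, 2014.

Mathias Drton and Josephine Yu. On a parametrization of positive semidefinite matrices with zeros. arXiv:1001.3195, 2010.

Carlo Gaetan, Amerigo Novaro and Alberto Roverato. Bi-directed graph models for multivariate distributions with Pareto margins. arXiv:2612.07526, 2026.

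Alex Goessmann, Janina Schütte, Maximilian Fröhlich and Martin Eigel. A tensor network formalism for neuro-symbolic AI. arXiv:2601.15442, 2026.

Geoffrey R. Grimmett. A theorem about random fields. *Bulletin of the London Mathematical Society*, **5**:81-84, 1973.

Kun He, Liang Li, Xingwu Liu, Yuyi Wang and Mingji Xia. Variable version Lovász local lemma: Beyond Shearer's bound. arXiv:1709.05143, 2017.

Jim C. Huang and Brendan J. Frey. Cumulative distribution networks and the derivative-sum-product algorithm: Models and inference for cumulative distribution functions on graphs. *Journal of Machine Learning Research*, **12**:301-348, 2011.

Kashyap Kolipaka and Mario Szegedy. Moser and Tardos meet Lovász. In *Proceedings of the Forty-Third ACM Symposium on Theory of Computing (STOC)*, pages 235-244, 2011.

Steffen L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

James B. Shearer. On a problem of Spencer. *Combinatorica*, **5**:241-245, 1985.
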